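\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\A}{\bm{A}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RIP}{\mathrm{RIP}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\Large\bf Sharp $(\ell_2,\ell_1)$-RIP Thresholds for the Removal of Impulsive Noise via $\ell_1-\alpha\ell_2$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether the $(\ell_2,\ell_1)$ restricted isometry property (RIP), with no other assumption on the sensing matrix, protects $\ell_1-\alpha\ell_2$ minimization $(0\le\alpha\le1)$ against impulses of arbitrary size and location. Let $\kappa$ be the ratio of the upper and lower isometry bounds of order $t$. We first show that if $\kappa$ is below an explicit constant $\kappa_*\approx1.142$ and $t\ge C_\kappa s$, then the suitably tuned $\ell_1-\alpha\ell_2$ penalized least absolute deviation model recovers every $s$-sparse signal in $\R^n$ exactly in the presence of $c_\kappa t\log(en/t)$ impulses. Second, for $\kappa<\sqrt2$ the same holds after discarding at most $t\log(en/t)$ rows, chosen independently of the signal and the noise. Third, both constants are sharp. For $\kappa>\kappa_*$ we construct matrices on which one impulse defeats the model for every choice of its parameters, and for $\kappa>\sqrt2$ matrices on which one impulse defeats every decoder. Last, if $\kappa=1+\delta$ with $\delta$ small, $t\ge Cs$ and $t\log(en/t)\ge C\log(1/\delta)$, we show that the number of impulses which the RIP guarantees to remove is $\delta^{-2}t\log(en/t)$, up to a factor $O(\log^5(1/\delta))$.
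\end{abstract}

\section{Introduction}\label{s1}

\IEEEPARstart{C}{ompressed} sensing \cite{CRT,Donoho} is concerned with finding a sparse or nearly sparse signal $\x\in\R^n$ from measurements
\begin{align}\label{model}
\bm b=\A\x+\z,
\end{align}
where $\A\in\R^{m\times n}$ is known and $\z\in\R^m$ is noise. The noise is called impulsive when a few of its entries, the impulses, may be very large. In that case the residual is usually measured in the $\ell_1$ norm \cite{CT,Wang}.

As a penalty, the function $\|\x\|_{\alpha,1-2}=\|\x\|_1-\alpha\|\x\|_2$ is a well-studied alternative to the $\ell_1$ norm \cite{YLHX,LY}. Li, Ge and Chen \cite{LGC} combined it with the $\ell_1$ residual. They introduced the $\ell_1-\alpha\ell_2$-LAD model
\begin{align}\label{LAD}
\min_{\y\in\R^n}\ \|\y\|_{\alpha,1-2}\quad\text{subject to}\quad\|\A\y-\bm b\|_1\le\eta
\end{align}
and the $\ell_1-\alpha\ell_2$-PLAD model
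\begin{align}\label{PLAD}
\min_{\y\in\R^n}\ \lambda\|\y\|_{\alpha,1-2}+\|\A\y-\bm b\|_1 .
\end{align}
Their analysis rests on the $(\ell_2,\ell_1)$-RIP (see also \cite{CS,CZ}), which requires
\begin{align}\label{ripdelta}
(1-\delta_t^{lb})\|\x\|_2\le\|\A\x\|_1\le(1+\delta_t^{ub})\|\x\|_2
\end{align}
for all $t$-sparse $\x$. They proved \cite[Theorem 2]{LGC} that if $\delta^{lb}_{(k+1)s}<1$ and
\begin{align}\label{LGCcond}
\frac{1+\delta^{ub}_{ks}}{1-\delta^{lb}_{(k+1)s}}<\frac{\sqrt{ks}-\alpha}{\sqrt s+\alpha},
\end{align}
then for $\eta\ge\|\z\|_1$ the error of \eqref{LAD} is at most $C_1\eta+C_2\|\x_{-\max(s)}\|_1/\sqrt s$. This bound grows with the size of the impulses. Xu, Li and Zheng \cite{XLZ} point out that it therefore does not cover outliers.

Guarantees that do not depend on the size of the impulses are known under other hypotheses. Wang \cite{Wang} treated random noise with median zero. For Gaussian matrices, Dwork, McSherry and Talwar \cite{DMT} and Karmalkar and Price \cite{KP} showed that $\ell_1$ regression tolerates any fraction of adversarial impulses below $0.239\ldots$, and \cite{XLZ} analyzed hard thresholding algorithms. Charisopoulos et al.\ \cite{CCDDDD} assumed an ``outlier bound'' on subsets of rows in addition to the RIP. It is also enough that the vectors $\A\x$ be well spread, in the sense that $\|\A\x\|_1$ is comparable to $\sqrt m\|\A\x\|_2$; see \cite{GLR}. Each of these results uses randomness, or information on how the mass of $\A\x$ is shared among the rows. Inequality \eqref{ripdelta} contains no explicit information of this kind, and it does not involve $m$.

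In this paper, we determine how far the theorem of \cite{LGC} can be improved under \eqref{ripdelta} alone. Write $\kappa=(1+\delta_t^{ub})/(1-\delta_t^{lb})$ and
\[
L=t\log(en/t).
\]
Our contributions are the following.
\begin{itemize}
\item[(1)] If $\kappa<\kappa_*\approx1.142$ and $t\ge C_\kappa s$, the error of the suitably tuned model \eqref{PLAD} does not depend on the $c_\kappa L$ largest entries of $\z$. The same is true of \eqref{LAD} with $\eta=\|\z\|_1$ (Theorem \ref{T1}).
\item[(2)] If $\kappa<\sqrt2$ and $t\ge C_\kappa s$, the conclusion for \eqref{PLAD} holds once a fixed set of at most $L$ rows is discarded (Theorem \ref{T2}).
\item[(3)] Neither constant can be increased, even for a single impulse and an RIP of arbitrarily high order. For fixed $\kappa>1$, the order $L$ of the number of impulses is optimal (Theorem \ref{T3}).
\item[(4)] For $\kappa=1+\delta$ with $\delta$ small, $t\ge Cs$ and $L\ge C\log(1/\delta)$, the number of impulses that can be guaranteed lies between $cL/(\delta^2\log^5(1/\delta))$ and $CL/\delta^2$ (Theorems \ref{T3} and \ref{T4}).
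\end{itemize}
Thus, as $\kappa$ crosses $\kappa_*$, the guarantee for \eqref{PLAD} drops from order $L$ impulses to none. The ordinary RIP gives no such protection, as the identity matrix shows. The results also apply to the convex case $\alpha=0$.

We use the following notation. The vector $\x_{\max(s)}$ keeps the $s$ entries of $\x$ of largest modulus, and $\x_{-\max(s)}=\x-\x_{\max(s)}$. For a set $I$ of row indices, $\A_I$ is the corresponding submatrix. We write $g$ for a standard normal variable, $\Phi$ for its distribution function, and $\psi(u)=e^{-u^2/2}$. Throughout, $0\le\alpha\le1$, and $s\ge1$, $q\ge0$ and $1\le t\le n$ are integers. The letters $c,C$ denote positive absolute constants, and $c_\kappa,C_\kappa$ may depend on $\kappa$.

\section{Recovery via $\ell_1-\alpha\ell_2$ Minimization}\label{s2}

In this section, we give the positive results. We begin with two definitions.

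\begin{definition}
The matrix $\A$ satisfies $\RIP(t,\kappa)$ if $\|\x\|_2\le\|\A\x\|_1\le\kappa\|\x\|_2$ for all $t$-sparse $\x$. It has \emph{margin $\gamma$ of order $(r,q)$} if
\[
\|\A_{I^c}\x\|_1-\|\A_I\x\|_1\ge\gamma\|\x\|_2
\]
for all $r$-sparse $\x$ and all $I$ with $|I|\le q$.
\end{definition}

\begin{remark}
A matrix satisfying \eqref{ripdelta} with $\delta_t^{lb}<1$ satisfies $\RIP(t,\kappa)$ after division by $1-\delta_t^{lb}$. The margin is the outlier bound of \cite{CCDDDD,KP}. Our task is to derive it from the RIP.
\end{remark}

\begin{definition}
We set
\begin{align*}
\varrho=\inf_{u>0}\frac{1-\sqrt{1-\Phi(u)^2}}{1-\psi(u)},\qquad
Y(u)=1-\varrho\,(1-\psi(u)),\qquad
\kappa_*=\sup_{u\ge0}\sqrt{\Phi(u)^2+Y(u)^2}.
\end{align*}
\end{definition}

Numerically, $\varrho\approx0.911$ and $\kappa_*\approx1.142$. The proofs do not use these approximations.

\subsection{Auxiliary Lemmas}

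The first lemma passes from a margin to an error bound by the usual shelling argument; compare \cite{CRT,KP,LGC}.

\begin{lemma}\label{L1}
Let $\A$ have margin $\gamma>0$ of order $(r,q)$, and let $\|\A\y\|_1\le\kappa\|\y\|_2$ for all $r$-sparse $\y$. Put $\lambda=\gamma/(6\sqrt s)$ and assume $r\ge144\kappa^2s/\gamma^2$. Then for all $\x,\z,\hat\x$, with $\bm b=\A\x+\z$,
\[
\|\hat\x-\x\|_2\le\frac{2\|\x_{-\max(s)}\|_1}{3\sqrt s}+\frac4\gamma\|\z_{-\max(q)}\|_1+\frac2\gamma\Delta,
\]
where $\Delta=\lambda(\|\hat\x\|_{\alpha,1-2}-\|\x\|_{\alpha,1-2})+\|\A\hat\x-\bm b\|_1-\|\z\|_1$.
\end{lemma}

\begin{proof}
Let $\h=\hat\x-\x$, let $I$ be the support of $\z_{\max(q)}$, and put $G(\y)=\|\A_{I^c}\y\|_1-\|\A_I\y\|_1$. The triangle inequality gives
\begin{align*}
\|\A\h-\z\|_1-\|\z\|_1&\ge G(\h)-2\|\z_{-\max(q)}\|_1,\\
\|\hat\x\|_{\alpha,1-2}-\|\x\|_{\alpha,1-2}&\ge\|\h\|_1-(2\sqrt s+\alpha)\|\h\|_2-2\|\x_{-\max(s)}\|_1 .
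\end{align*}
Split $\h=\h_0+\h_1+\cdots$ into blocks of $r$ entries in order of decreasing modulus, so that $\sum_{j\ge1}\|\h_j\|_2\le\|\h\|_1/\sqrt r$. Since $\gamma\le\kappa$ and $2\kappa/\sqrt r\le\lambda$,
\[
G(\h)\ge\gamma\|\h_0\|_2-\kappa\sum_{j\ge1}\|\h_j\|_2\ge\gamma\|\h\|_2-\lambda\|\h\|_1 .
\]
Combining the three inequalities and using $\lambda(2\sqrt s+\alpha)\le\gamma/2$, we obtain
\[
\Delta\ge\frac\gamma2\|\h\|_2-2\lambda\|\x_{-\max(s)}\|_1-2\|\z_{-\max(q)}\|_1 .\qedhere
\]
\end{proof}

The next lemma is the Gilbert--Varshamov construction.

\begin{lemma}\label{L2}
For $1\le l\le N$ there is a set $\mathcal C$ of $l$-sparse unit vectors in $\R^N$, at mutual Euclidean distances at least $1/2$, with $\log|\mathcal C|\ge\frac l{10}\log(eN/l)$.
\end{lemma}

\begin{proof}
Take $l$ disjoint blocks of $w=\lfloor N/l\rfloor$ coordinates, and consider the vectors with exactly one nonzero entry $\pm l^{-1/2}$ in each block. These are words of length $l$ over $2w$ letters. A Hamming ball of radius $l/8$ contains at most $2^{0.55l}(2w)^{l/8}$ words. A greedy choice therefore gives at least $(2w)^{0.3l}$ words at mutual Hamming distances above $l/8$. Their squared Euclidean distances exceed $1/4$. Finally, $\log(eN/l)\le1+\log(2w)\le3\log(2w)$.
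\end{proof}

For $\xi,\tau\ge0$, define
\[
\Lambda(\xi,\tau)=\E\big|\xi+\sqrt{\pi/2}\,\tau g\big|\ge\max\{\xi,\tau\}.
\]
Up to normalization, this is the support function of a Gaussian zonoid; see \cite{Mathis}. Testing against $\operatorname{sign}(g+u)$ shows that
\begin{align}\label{Lam}
\Lambda(\xi,\tau)=\sup_{u\ge0}\big[\xi(2\Phi(u)-1)+\tau\psi(u)\big].
\end{align}
For $\tau>0$ the supremum is attained at $u=\xi/(\sqrt{\pi/2}\,\tau)$, and $\partial_\tau\Lambda=\psi(u)$ for this $u$.

The following lemma reduces the problem to two dimensions. Its first step is the volume argument used in lower bounds on the number of measurements \cite{DIPW}.

\begin{lemma}\label{L3}
Let $\A$ satisfy $\RIP(t,\kappa)$ with $\kappa\le2$, and let $d\ge1$ be an integer with $4d\le t$. Let $\x_0$ be a unit vector with at most $t/2$ nonzero entries, put $p_i=|(\A\x_0)_i|$, and suppose that
\[
|I|\le q_d:=\frac{L}{160\,d\log(1+8d^{3/2})}.
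\]
Then there are $\sigma_1,\dots,\sigma_m\ge0$ with $\sum_{i\in I}\sigma_i\le1/d$ such that $f(\xi,\tau)=\sum_{i=1}^m\Lambda(\xi p_i,\tau\sigma_i)$ satisfies
\begin{align}\label{fbounds}
\sqrt{\xi^2+\tau^2}-\frac\tau d\le f(\xi,\tau)\le\kappa\sqrt{\xi^2+\tau^2}\qquad(\xi,\tau\ge0).
\end{align}
\end{lemma}

\begin{proof}
Let $l=\lfloor t/(4d)\rfloor$ and $N=\lfloor n/(2d)\rfloor$, so that $l\ge t/(8d)$ and $N/l\ge n/t$. Choose $d$ disjoint blocks of $N$ coordinates outside the support of $\x_0$. In each block, Lemma \ref{L2} gives a set $\mathcal C$ with $\log|\mathcal C|\ge L/(80d)$.

The points $\A_I\y$, $\y\in\mathcal C$, lie in the $\ell_1$ ball of radius $2$ in $\R^{|I|}$. If their mutual $\ell_1$ distances all exceeded $d^{-3/2}/2$, comparing volumes would give $|\mathcal C|\le(1+8d^{3/2})^{|I|}$, which is false. By normalizing the difference of a close pair, we find in the $j$th block a $2l$-sparse unit vector $\bm v_j$ with $\|\A_I\bm v_j\|_1\le d^{-3/2}$.

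Let $\bm V=d^{-1/2}\sum_jg_j\bm v_j$, where the $g_j$ are independent standard normal variables, and let $\sigma_i=\E|(\A\bm V)_i|$. Then $\sum_{i\in I}\sigma_i\le d^{-1/2}\sum_j\|\A_I\bm v_j\|_1\le1/d$. Each $(\A\bm V)_i$ is a centered Gaussian variable, so
\[
f(\xi,\tau)=\E\|\A(\xi\x_0+\tau\bm V)\|_1 .
\]
The vector $\xi\x_0+\tau\bm V$ is $t$-sparse and has norm $(\xi^2+\tau^2\|\bm V\|_2^2)^{1/2}$. Moreover, $\E\|\bm V\|_2^2=1$ and $\E\|\bm V\|_2^4=1+2/d$. Since $\sqrt y\ge(3y-y^2)/2$ for $y\ge0$, we get $\E\|\bm V\|_2\ge1-1/d$. Both bounds in \eqref{fbounds} now follow from the RIP and Jensen's inequality.
\end{proof}

The last lemma solves the two-dimensional problem. Part (i) describes the extremal profile
\begin{align}\label{fstar}
f_*(\xi,\tau)=\frac\xi2+\Lambda\Big(\frac\xi2,\varrho\tau\Big)+(1-\varrho)\tau=\sup_{u\ge0}\big[\xi\Phi(u)+\tau Y(u)\big],
\end{align}
and part (ii) is a dual certificate of its optimality.

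\begin{lemma}\label{L4}
We have $3/4\le\varrho<0.92$ and $\sqrt5/2<\kappa_*<\sqrt2$. Moreover:
\begin{itemize}
\item[(i)] $\sqrt{\xi^2+\tau^2}\le f_*(\xi,\tau)\le\kappa_*\sqrt{\xi^2+\tau^2}$ for all $\xi,\tau\ge0$.
\item[(ii)] There are $\xi_1,\xi_2,\nu>0$ and $\mu,\zeta\in(0,1)$ such that
\begin{align}\label{balance}
\kappa_*\sqrt{1+\xi_1^2}=\mu\sqrt{1+\xi_2^2}+(1-\mu)+\nu,
\end{align}
and such that $H(p,\sigma)=\Lambda(\xi_1p,\sigma)-\mu\Lambda(\xi_2p,\sigma)-(1-\mu)\sigma-\nu p$ satisfies
\begin{align}\label{cert}
H(p,\sigma)\ge\max\{-\zeta p,\ \zeta p-\sigma\}\qquad(p,\sigma\ge0).
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the constants.} The function $\frac34\psi+\Phi^2-1$ vanishes at $0$ and at $\infty$. Its derivative is $\Phi'(u)\big(2\Phi(u)-\frac34\sqrt{2\pi}\,u\big)$, where the second factor is concave on $[0,\infty)$ and positive at $0$. So the function first increases and then decreases, and it is nonnegative. Thus
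\[
1-\Phi^2\le\tfrac34\psi\le(\tfrac14+\tfrac34\psi)^2,
\]
which gives $\varrho\ge3/4$. The quotient defining $\varrho$ tends to $\infty$ as $u\to0$ and to $1$ as $u\to\infty$. At $u=2$ it is below $0.92$, because $\Phi(2)<0.978$. Hence $\varrho<0.92$, and the infimum is attained at some $u_2\in(0,\infty)$.

Let $D=\Phi^2+Y^2$. By the definition of $\varrho$, we have $D\ge1=D(u_2)$. Also,
\[
D'(u)=2\Phi'(u)\big(\Phi(u)-\sqrt{2\pi}\,\varrho uY(u)\big).
\]
Since $D(0)=5/4$, $D'(0)>0$ and $D(\infty)\le17/16$, the function $D$ attains its maximum $\kappa_*^2\in(5/4,2)$ at some $u_1\in(0,\infty)$. Write $\Phi_j,\psi_j,Y_j$ for the values at $u_j$. Both $u_1$ and $u_2$ are critical points of $D$, so
\begin{align}\label{xij}
\xi_j:=\sqrt{2\pi}\,\varrho u_j=\Phi_j/Y_j\qquad(j=1,2).
\end{align}

\emph{Step 2: proof of (i).} The upper bound follows from \eqref{fstar} and the Cauchy--Schwarz inequality. For the lower bound, let $\xi^2+\tau^2=1$. If $\xi\le1/2$, the choice $u=0$ gives $f_*\ge\xi/2+\tau\ge1$. If $1/2<\xi<1$, choose $u$ with $\Phi(u)=\xi$. Then $Y(u)\ge\tau$, and again $f_*\ge1$. Finally, $f_*(1,0)=1$.

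\emph{Step 3: location of $u_1$ and $u_2$.} We have $Y_2>1-\varrho>0.08$, so $\Phi_2^2<0.9936<\Phi(3)^2$ and $u_2<3$. Hence $\xi_2^2<48$ and $1/Y_2=\sqrt{1+\xi_2^2}<7$. Therefore
\begin{align}\label{J2}
\frac{\Phi_2^2}{Y_2(1-Y_2)}=1+\frac1{Y_2}<8 .
\end{align}
Next, \eqref{xij} gives $\Phi_1=\kappa_*\xi_1/\sqrt{1+\xi_1^2}$. Using $\Phi(u)\le\frac12+u/\sqrt{2\pi}$ and $\varrho\ge3/4$, we get
\[
\frac{\sqrt5}2\,\frac{\xi_1}{\sqrt{1+\xi_1^2}}<\min\Big\{1,\ \frac12+\frac{2\xi_1}{3\pi}\Big\}.
\]
The first bound forces $\xi_1<2$. The second fails at $\xi_1=1$ and at $\xi_1=2$, hence on all of $[1,2]$ by concavity of the left side. So $\xi_1<1$.

Since $1-Y_1\le\varrho u_1^2/2\le\xi_1^2/(3\pi)$, we obtain $Y_1>1-1/(3\pi)>\sqrt3/2\ge Y_2$. In particular, $u_1<u_2$. We also obtain
\begin{align}\label{J1}
\frac{\Phi_1^2}{Y_1(1-Y_1)}=\frac{\xi_1^2Y_1}{1-Y_1}\ge3\pi Y_1>3\pi-1>8 .
\end{align}

\emph{Step 4: proof of (ii).} Define
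\[
\mu=\frac{1-\psi_1}{1-\psi_2}=\frac{1-Y_1}{1-Y_2},\qquad
\nu=\xi_1\Phi_1-\mu\xi_2\Phi_2,\qquad
\zeta=\xi_1-\mu\xi_2-\nu .
\]
Then $0<\mu<1$. By \eqref{xij}--\eqref{J1} we have $\nu>0$, and hence $\zeta<\xi_1<1$. For $p,\sigma>0$, put $w=(2\varrho p/\sigma)^2$. The formula for $\partial_\tau\Lambda$ gives
\[
\partial_\sigma H=\mu(1-\psi_2^w)-(1-\psi_1^w)\ge-1 .
\]
The ratio $(1-\psi_1^w)/(1-\psi_2^w)$ is the slope of the chord of the strictly concave function $y\mapsto y^{u_1^2/u_2^2}$ between $y=\psi_2^w$ and $y=1$. It is therefore strictly increasing in $w$, and it equals $\mu$ at $w=1$. So $H(p,\cdot)$ strictly decreases on $[0,2\varrho p]$ and increases afterwards. By \eqref{Lam} and the definitions of $\mu,\nu,\zeta$,
\[
H(p,0)=\zeta p,\qquad H(p,2\varrho p)=-\zeta p,\qquad H(0,\sigma)=0 .
\]
This proves $\zeta>0$ and \eqref{cert}. Finally, \eqref{fstar} gives
\[
f_*(\xi_1,1)-\mu f_*(\xi_2,1)-(1-\mu)-\nu=H(\tfrac12,0)+H(\tfrac12,\varrho)+H(0,1-\varrho)=0 .
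\]
By \eqref{Lam} and \eqref{xij}, $f_*(\xi_j,1)=\xi_j\Phi_j+Y_j=\sqrt{D(u_j)(1+\xi_j^2)}$. This yields \eqref{balance}.
\end{proof}

\subsection{Recovery under $(\ell_2,\ell_1)$-RIP}

We can now state the main recovery result. The proofs of all theorems are in the appendices.

\begin{theorem}\label{T1}
Let $1\le\kappa<\kappa_*$ and $\eps=\kappa_*-\kappa$. Suppose that $\A$ satisfies $\RIP(t,\kappa)$, and that
\[
t\ge\frac{Cs}{\eps^2},\qquad q\le\frac{c\,\eps L}{\log(1/\eps)} .
\]
Then, for all $\x$ and $\z$, every minimizer $\hat\x$ of \eqref{PLAD} with $\lambda=\eps/(12\sqrt s)$ satisfies
\begin{align}\label{error}
\|\hat\x-\x\|_2\le\frac{2\|\x_{-\max(s)}\|_1}{3\sqrt s}+\frac8\eps\|\z_{-\max(q)}\|_1 .
\end{align}
If $\eta\ge\|\z\|_1$, every minimizer of \eqref{LAD} satisfies \eqref{error} with $4(\eta-\|\z\|_1)/\eps$ added to the right side.
\end{theorem}

\begin{remark}
If $\x$ is $s$-sparse and $\z$ is $q$-sparse, then \eqref{PLAD} returns $\x$ exactly, however large the impulses are. When $\delta_t^{lb}=\delta_t^{ub}=\delta_t$, the condition $\kappa<\kappa_*$ reads $\delta_t<(\kappa_*-1)/(\kappa_*+1)\approx0.066$.
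\end{remark}

For larger $\kappa$, a few rows may carry too much of $\|\A\x\|_1$. Up to $\kappa=\sqrt2$, these rows can be removed once and for all.

\begin{theorem}\label{T2}
Let $1\le\kappa<\sqrt2$ and $\eps=1-\kappa/\sqrt2$. Suppose that $\A$ satisfies $\RIP(t,\kappa)$, and that
\[
t\ge\frac{Cs}{\eps^4},\qquad q\le\frac{c\,\eps^3L}{\log(1/\eps)} .
\]
Then there is a set $J$ of at most $L$ rows, depending only on $\A,t,\kappa$, with the following property. For all $\x$ and $\z$, every minimizer of \eqref{PLAD} with data $(\A_{J^c},\bm b_{J^c})$ and $\lambda=\eps/(12\sqrt s)$ satisfies \eqref{error}.
\end{theorem}

\begin{remark}
When $\delta_t^{lb}=\delta_t^{ub}=\delta_t$, the condition $\kappa<\sqrt2$ reads $\delta_t<3-2\sqrt2\approx0.172$. We do not claim that $J$ can be found in polynomial time.
\end{remark}

\section{Sharpness of the Conditions}\label{s3}

In this section, we show that the two constants and the order $L$ cannot be improved.

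\begin{theorem}\label{T3}
Let $1\le t\le n$, and let $\x\in\R^n$ be any nonzero signal.
\begin{itemize}
\item[(a)] For every $\kappa>\kappa_*$ there are a matrix $\A$ satisfying $\RIP(t,\kappa)$, with at most $C_\kappa L$ rows, and a $1$-sparse $\z$ with the following properties for all $\alpha\in[0,1]$. For every $\lambda\ge0$, the zero vector minimizes \eqref{PLAD}, and every minimizer $\hat\x$ has $\|\hat\x-\x\|_2\ge\|\x\|_2$. For every $\eta$ for which \eqref{LAD} is feasible, the zero vector minimizes \eqref{LAD}, uniquely if $\alpha<1$.
\item[(b)] For every $\kappa>\sqrt2$ there are a matrix $\A$ satisfying $\RIP(t,\kappa)$, with at most $C_\kappa L$ rows, and a $1$-sparse $\z$ such that $\A\x+\z=\bm0$. Hence no decoder can distinguish $\x$ from $\bm0$.
\item[(c)] For every $\delta\in(0,1]$ there is a matrix satisfying $\RIP(t,1+\delta)$ with at most $CL/\delta^2$ rows. Hence $CL/\delta^2$ impulses can erase every signal.
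\end{itemize}
\end{theorem}

\begin{remark}
For $k\ge16$, the right side of \eqref{LGCcond} is at least $(\sqrt k-1)/2\ge3/2$. So the matrices in (b), with $t=(k+1)s\le n$ and $\sqrt2<\kappa<3/2$, satisfy \eqref{LGCcond}. Under that condition alone, no method admits a bound in which $\|\z\|_1$ is replaced by $\|\z_{-\max(1)}\|_1$. Raising the order does not help, since $t=n$ is allowed in Theorem \ref{T3}.
\end{remark}

\begin{remark}
Part (c) is the known bound for Gaussian matrices \cite{PV}. Appending zero rows does not affect the RIP, so the RIP alone cannot guarantee the removal of a fixed fraction of $m$ impulses.
\end{remark}

\section{The Number of Impulses for Small Isometry Constants}\label{s4}

In this section, we show that Theorem \ref{T3}(c) also has the right dependence on $\delta$, up to a logarithmic factor.

\begin{theorem}\label{T4}
There is an absolute constant $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, let $\A$ satisfy $\RIP(t,1+\delta)$, and suppose that
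\[
t\ge Cs,\qquad L\ge320\log(1/\delta),\qquad q\le\frac{cL}{\delta^2\log^5(1/\delta)} .
\]
Then the conclusions of Theorem \ref{T1} hold with $\eps$ replaced by $1$.
\end{theorem}

\begin{remark}
The volume argument of Lemma \ref{L3} needs $|I|\le L$, so a different proof is required here. We build a positive definite function from $\|\A\cdot\|_1$ and estimate a high even moment of it. Positivity prevents the remaining rows, however many there are, from cancelling the fluctuations of a small set of rows. The use of high moments follows Alon \cite{Alon}, and the positivity step is the Hardy--Littlewood majorant property for even exponents. Harmonic analysis was used for lower bounds on zonotopes approximating the ball in \cite{BLM}.
\end{remark}

\section{Conclusions}\label{s5}

We have determined when the $(\ell_2,\ell_1)$-RIP, of order a large enough multiple of the sparsity, is sufficient for removing impulses of unbounded size. The threshold for the ratio of the isometry bounds is $\kappa_*$ for the $\ell_1-\alpha\ell_2$-PLAD model and $\sqrt2$ for arbitrary decoders (Sections \ref{s2} and \ref{s3}). For a fixed ratio between $1$ and the relevant threshold, the number of impulses that can be guaranteed has order $t\log(en/t)$. Section \ref{s4} gives its dependence on a small isometry constant.

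We have not treated the endpoints $\kappa=\kappa_*$ and $\kappa=\sqrt2$, nor optimized the dependence of $t$ and $q$ on $\eps$. A factor $\log^5(1/\delta)$ remains between Theorem \ref{T4} and Theorem \ref{T3}(c).

\appendices

\section{Proof of Theorem \ref{T1}}

\begin{proof}
Let $d=\lceil4/\eps\rceil$. Since $\eps<1/2$, suitable constants $c,C$ ensure that $t\ge4d$ and $q\le q_d$. Fix a unit vector $\x_0$ with at most $t/2$ nonzero entries and a set $I$ with $|I|\le q$. Take $p_i,\sigma_i,f$ from Lemma \ref{L3} and the constants of Lemma \ref{L4}(ii). Consider
\[
T=f(\xi_1,1)-\mu f(\xi_2,1)-(1-\mu)f(0,1)-\nu f(1,0)=\sum_{i=1}^mH(p_i,\sigma_i).
\]
By \eqref{fbounds} and \eqref{balance},
\[
T\le-(\kappa_*-\kappa)\sqrt{1+\xi_1^2}+\frac1d\le-\eps+\frac1d .
\]
On the other hand, we apply \eqref{cert} in the form $H\ge\zeta p_i-\sigma_i$ for $i\in I$, and in the form $H\ge-\zeta p_i$ for $i\notin I$. This gives
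\[
T\ge\zeta\big(\|\A_I\x_0\|_1-\|\A_{I^c}\x_0\|_1\big)-\frac1d .
\]
Hence $\zeta(\|\A_{I^c}\x_0\|_1-\|\A_I\x_0\|_1)\ge\eps-2/d\ge\eps/2$. As $0<\zeta<1$, the matrix $\A$ has margin $\eps/2$ of order $(\lfloor t/2\rfloor,q)$.

For $C$ large enough, Lemma \ref{L1} applies with $\gamma=\eps/2$ and $r=\lfloor t/2\rfloor$. A minimizer of \eqref{PLAD} has $\Delta\le0$. If $\eta\ge\|\z\|_1$, then $\x$ is feasible for \eqref{LAD}, so a minimizer of \eqref{LAD} has $\Delta\le\eta-\|\z\|_1$. Both assertions follow.
\end{proof}

\section{Proof of Theorem \ref{T2}}

\begin{proof}
Let $d=\lceil2/\eps\rceil$. For a unit vector $\x_0$ with at most $t/2$ nonzero entries and for $|I|\le q_d$, Lemma \ref{L3} and the inequality $\Lambda(p,\sigma)\ge\max\{p,\sigma\}$ give
\[
\sqrt2\,\kappa\ge f(1,1)\ge\sum_{i\in I}p_i+f(0,1)-\sum_{i\in I}\sigma_i\ge\|\A_I\x_0\|_1+1-\frac2d .
\]
Since $\sqrt2\,\kappa=2-2\eps$, we conclude that
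\begin{align}\label{light}
\|\A_I\y\|_1\le(1-\eps)\|\y\|_2\qquad\text{whenever }|I|\le q_d\text{ and }\|\y\|_0\le t/2 .
\end{align}

Put $M=\lceil16/\eps^2\rceil$, $q'=\lfloor q_d/M\rfloor$ and $r=\lfloor t/(2M)\rfloor$. For suitable $c$ we have $q\le q'$. Call a set $I$ \emph{heavy} if $|I|\le q'$ and $\|\A_I\y\|_1>\eps/4$ for some $r$-sparse unit vector $\y$. Choose a maximal family of disjoint heavy sets $I_1,I_2,\dots$, with corresponding vectors $\y_1,\y_2,\dots$.

Suppose that this family has at least $M$ members. Let $U=I_1\cup\dots\cup I_M$, and let $\y=\sum_{j\le M}\pm\y_j$ with independent uniform signs. Jensen's inequality gives $\E\|\A_{I_j}\y\|_1\ge\|\A_{I_j}\y_j\|_1$. Since \eqref{light} applies to $U$ and $\y$,
\[
\frac{M\eps}4<\E\|\A_U\y\|_1\le\E\|\y\|_2\le\sqrt M .
\]
This contradicts the choice of $M$.

So the union $J$ of the family has $|J|\le q_d\le L$. By \eqref{light} and the RIP, $\|\A_{J^c}\y\|_1\ge\eps\|\y\|_2$ for all $r$-sparse $\y$. By maximality, no subset of $J^c$ is heavy. Thus $\A_{J^c}$ has margin $\eps/2$ of order $(r,q')$. For $C$ large enough, $r\ge1152s/\eps^2$, and Lemma \ref{L1} applied to $\A_{J^c}$ gives \eqref{error}.
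\end{proof}

\section{Proof of Theorem \ref{T3}}

\begin{proof}
Let $\Sigma$ be the set of $t$-sparse unit vectors, and let $\bm g,\bm g_1,\dots,\bm g_M$ be independent standard Gaussian vectors in $\R^n$. Let $\bm a_i=\bm w+\bm B\bm g_i$, where $\|\bm w\|_2\le1$ and $\|\bm B\|_{2\to2}\le2$. As in \cite[Lemma 2.1]{PV}, symmetrization and the contraction principle give
\begin{align}\label{conc}
\E\sup_{\y\in\Sigma}\Big|\frac1M\sum_{i=1}^M|\langle\bm a_i,\y\rangle|-\E|\langle\bm a_1,\y\rangle|\Big|
\le\frac4{\sqrt M}\Big(1+\E\sup_{\y\in\Sigma}\langle\bm B\bm g,\y\rangle\Big)\le C\sqrt{\frac LM}.
\end{align}
The last step uses the Sudakov--Fernique inequality and the standard bound $\E\sup_{\y\in\Sigma}\langle\bm g,\y\rangle\le C\sqrt L$.

Let $\bm e=\x/\|\x\|_2$, let $\bm P$ be the orthogonal projection onto $\bm e^\perp$, and put $\tilde{\bm g}_i=\sqrt{\pi/2}\,\bm P\bm g_i$. For $\y\in\Sigma$, write $\xi=|\langle\bm e,\y\rangle|$ and $\tau=\|\bm P\y\|_2$. In each part we take $M=\lceil CL/\theta^2\rceil$ for a small $\theta\in(0,1)$. By \eqref{conc}, we can then fix a realization of the matrix $\A_0$ described below for which $\|\A_0\y\|_1$ is within $\theta$ of its expectation on all of $\Sigma$. We set $\A=\A_0/(1-\theta)$.

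(a) Choose $\theta$ with $(\kappa_*+2\theta)/(1-\theta)\le\kappa$. Let $\A_0$ have the $3M+1$ rows
\[
\Big(\frac12+\theta\Big)\bm e,\qquad
\frac1{2M}\Big(\frac{\bm e}2\pm\varrho\tilde{\bm g}_i\Big),\qquad
\frac{1-\varrho}M\,\tilde{\bm g}_i\qquad(1\le i\le M).
\]
By \eqref{fstar}, the expectation of $\|\A_0\y\|_1$ is $\theta\xi+f_*(\xi,\tau)$. By Lemma \ref{L4}(i), this lies in $[1,\kappa_*+\theta]$. So $\A$ satisfies $\RIP(t,\kappa)$.

Let $\z$ cancel the first entry of $\A\x$ and vanish elsewhere. Since $\bm P\x=\bm0$, we have $(1-\theta)\|\bm b\|_1=\|\x\|_2/2$. The $2M$ rows of the second group sum to $\bm e/2$. Therefore, for every $\y\in\R^n$,
\begin{align*}
(1-\theta)\|\A\y-\bm b\|_1
&\ge\Big(\frac12+\theta\Big)|\langle\bm e,\y\rangle|+\frac12|\langle\bm e,\y-\x\rangle|\\
&\ge(1-\theta)\|\bm b\|_1+\theta|\langle\bm e,\y\rangle| .
\end{align*}
Thus $\bm0$ minimizes the residual, and every minimizer of the residual is orthogonal to $\x$. The zero vector also minimizes the penalty, uniquely if $\alpha<1$. Hence every minimizer of \eqref{PLAD} minimizes the residual and is at distance at least $\|\x\|_2$ from $\x$. The remaining assertions of (a) follow at once.

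(b) Let $\A_0$ have the rows $\bm e$ and $\tilde{\bm g}_i/M$. The expectation is $\xi+\tau\in[1,\sqrt2]$, so $\A$ satisfies $\RIP(t,\kappa)$ when $(\sqrt2+\theta)/(1-\theta)\le\kappa$. The vector $\A\x$ is $1$-sparse, and we take $\z=-\A\x$.

(c) Let $\A_0$ have the rows $\sqrt{\pi/2}\,\bm g_i/M$, and take $\theta=\delta/3$. The expectation is $1$, and $(1+\theta)/(1-\theta)\le1+\delta$.
\end{proof}

\section{Proof of Theorem \ref{T4}}

\begin{proof}
We may assume that $\delta_0\le1/2$ and $t\ge4$. Let $\x_0$ be a unit vector with at most $t/2$ nonzero entries, and suppose that $\|\A_I\x_0\|_1\ge1/4$. We will show that
\begin{align}\label{goal}
|I|\ge\frac{c'L}{\delta^2\log^5(1/\delta)}
\end{align}
for an absolute constant $c'>0$. For $c<c'$, this implies that $\A$ has margin $1/2$ of order $(\lfloor t/2\rfloor,q)$. The theorem then follows from Lemma \ref{L1}, as in Appendix A.

Put $p_i=|(\A\x_0)_i|$. Sums over rows below include only those with $p_i>0$, and for these rows we set $\tau_i(\bm w)=(\A\bm w)_i/(\A\x_0)_i$. By Lemma \ref{L2}, there is a $1/2$-separated set $\mathcal C$ of $\lfloor t/4\rfloor$-sparse unit vectors, supported outside the support of $\x_0$, with $\log|\mathcal C|\ge L/80$. Let $\bm V,\bm V'$ be independent and uniform on $\mathcal C$, and let $\bm W=\bm V-\bm V'$. Define
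\[
\omega=4\log(1/\delta),\qquad
\chi(\tau)=e^{-(\tau/24)^2},\qquad
F(\tau)=\chi(\tau)\cos\omega\tau,\qquad
\Psi(\bm w)=\sum_ip_iF(\tau_i(\bm w)).
\]
We bound the moment of $\Psi(\bm W)$ of order $2k$ from both sides, where $k=\lfloor L/(320\log(1/\delta))\rfloor\ge1$.

\emph{Step 1: upper bound.} Integration by parts shows that $\frac12\int F''(\tau)|y-a\tau|\,d\tau$ equals $|a|F(y/a)$ if $a\ne0$, and equals $0$ if $a=0$. Summing over all rows of $\A$ gives
\[
\Psi(\bm w)=\frac12\int_\R F''(\tau)\,\|\A(\bm w-\tau\x_0)\|_1\,d\tau .
\]
Let $\bm w$ be a nonzero value of $\bm W$, and let $R=\|\bm w\|_2\in[1/2,2]$. The vector $\bm w-\tau\x_0$ is $t$-sparse and has norm $\sqrt{R^2+\tau^2}$. By the RIP, replacing $\|\A(\bm w-\tau\x_0)\|_1$ by this norm changes the integral by at most
\[
\delta\int|F''(\tau)|(2+|\tau|)\,d\tau\le C\delta\omega^2 .
\]
After the replacement, two integrations by parts leave
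\[
\frac12\operatorname{Re}\int_\R\chi(\tau)e^{\mathrm i\omega\tau}\frac{R^2}{(R^2+\tau^2)^{3/2}}\,d\tau .
\]
In the strip $0\le\operatorname{Im}\tau\le1/4$ we have $\operatorname{Re}(R^2+\tau^2)\ge3/16$, so the integrand is analytic there. Moving the contour to $\operatorname{Im}\tau=1/4$ bounds the integral by $Ce^{-\omega/4}=C\delta$. Hence $|\Psi(\bm W)|\le C\delta\log^2(1/\delta)$ whenever $\bm W\ne\bm0$.

The event $\bm W=\bm0$ has probability at most $e^{-L/80}\le\delta^{4k}$, and $\Psi(\bm0)\le2$. Its contribution to the moment is at most $\delta^{2k}$. Therefore
\begin{align}\label{upper}
\big(\E\Psi(\bm W)^{2k}\big)^{1/(2k)}\le C\delta\log^2(1/\delta).
\end{align}

\emph{Step 2: positivity.} The function $\chi$ is the Fourier transform of a probability measure, and each $\tau_i$ is linear. So each function $\bm w\mapsto\chi(\tau_i(\bm w))e^{\pm\mathrm i\omega\tau_i(\bm w)}$ is an average of characters $e^{\mathrm i\langle\y,\bm w\rangle}$, and so is any product of such functions. Since
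\[
\E e^{\mathrm i\langle\y,\bm W\rangle}=|\E e^{\mathrm i\langle\y,\bm V\rangle}|^2\ge0,
\]
each such product has nonnegative expectation at $\bm W$. For real phases $\theta_i$, put
\[
\Psi_\theta(\bm w)=\sum_{i\in I}p_i\chi(\tau_i(\bm w))\cos(\omega\tau_i(\bm w)+\theta_i).
\]
Expand $\Psi^{2k}$ and $\Psi_\theta^{2k}$ into these products. The coefficients in the first expansion are nonnegative and dominate the moduli of those in the second. Hence
\begin{align}\label{major}
\E\Psi_\theta(\bm W)^{2k}\le\E\Psi(\bm W)^{2k}\qquad\text{for all }\theta .
\end{align}

\emph{Step 3: lower bound.} Fix a value of $\bm W$. Since $\sum_ip_i|\tau_i(\bm W)|\le\|\A\bm W\|_1\le3$, the rows with $|\tau_i(\bm W)|>24$ have total weight $\sum p_i\le1/8$. So the numbers $\beta_i=p_i\chi(\tau_i(\bm W))$, $i\in I$, have sum at least $1/(8e)$. Add zeros to this list, if necessary, so that it has $Q=\max\{|I|,k\}$ members.

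Let the $\theta_i$ be independent and uniform on $[0,2\pi]$. Then $\E_\theta\Psi_\theta(\bm W)^{2k}=\E_\theta(\sum_i\beta_i\cos\theta_i)^{2k}$. This is a convex, permutation invariant function of $(\beta_i)$, so it does not increase when each $\beta_i$ is replaced by their average. Thus
\begin{align*}
\E_\theta\Psi_\theta(\bm W)^{2k}
&\ge(8eQ)^{-2k}\,\E_\theta\Big(\sum_{i=1}^Q\cos\theta_i\Big)^{2k}\\
&\ge(8eQ)^{-2k}\binom Qk\frac{(2k)!}{4^k}
\ge\Big(\frac{k}{64e^4Q}\Big)^k .
\end{align*}
In the second inequality we kept only the monomials in which $k$ distinct indices occur twice each; all other monomials have nonnegative expectation. In the third we used $\binom Qk\ge(Q/k)^k$ and $(2k)!\ge(2k/e)^{2k}$.

Averaging \eqref{major} over $\theta$ and using \eqref{upper}, we obtain
\[
\sqrt{k/Q}\le C\delta\log^2(1/\delta).
\]
For $\delta_0$ small enough the right side is less than $1$, so $Q=|I|$. Since $k\ge L/(640\log(1/\delta))$, this proves \eqref{goal}.
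\end{proof}

\end{document}
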